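# A short proof of the Chen–Goldberg theorem on optimal stopping

Claude

*Autonomous unpublished manuscript*

Chen and Goldberg proved that the value of a general optimal stopping problem is an infinite sum of expected pathwise minima. For costs in $[0,1]$, they showed that $k$ terms give error at most $1/(k+1)$, and that any fixed accuracy $\epsilon$ can be reached by simulation in time polynomial in the horizon $T$. We derive the expansion and its rate from one pathwise inequality, assuming only non-negativity and integrability.

The same argument proves the algorithmic theorem. When the recursion is run on sample averages, its mean output is still an exact martingale, so it never has to be compared with the noiseless recursion. This removes the analysis of error propagation, and lowers the factor $\exp(O(\epsilon^{-2}))$ in the running time to $(2/\epsilon)^{O(1/\epsilon)}$. A separate short argument then makes the number of simulated paths linear in $T$.

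*Key words:* optimal stopping, options pricing, martingale duality, nested simulation, polynomial-time approximation scheme

## 1. Introduction

### 1.1. Overview of problem and literature

Pricing a Bermudan option amounts to choosing the best time to stop a stochastic process. If the process is high-dimensional and non-Markovian, dynamic programming is impractical. Its simulated version, the random tree of Broadie and Glasserman (1997), has size exponential in the horizon. Martingale duality (Davis and Karatzas (1994), Rogers (2002), Haugh and Kogan (2004)) bounds the value, provided one can find a good martingale.

Chen and Goldberg (2018, 2026), henceforth CG, build such a martingale by repeatedly subtracting the conditional expectation of the pathwise minimum. The number of rounds depends on the accuracy but not on the horizon. AmaniHamedani et al. (2026) use a related multiplicative update to obtain relative-error guarantees under stronger oracles.

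Our numbering of CG's results, and our comparisons with their proofs, refer to their original 2018 preprint. We have not compared proofs line by line with the journal version. Later versions add relative-error results for maximization, which we do not treat.

### 1.2. Summary of state-of-the-art

The existing proof has two parts, and we remove the main technical step of each.

**The expansion.** CG stop when a residual process falls below a threshold, and must then show that the threshold is rarely missed. They use almost sure convergence, a subsequence and the Borel–Cantelli lemma. The rates for bounded and square-integrable costs have separate proofs. We keep their recursion, their threshold rule, and the telescoping at time $T$ from their Lemma 8. The new observation is that *a path which misses the threshold has already had a large amount subtracted from its final cost*. The probability of a miss is then irrelevant, and one inequality gives all three results.

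**The algorithm.** CG estimate each exact iterate, tightening the accuracy and confidence at every level of nesting, and then solve a recursion for the cost. At depth $k$ this produces a factor exponential in $k^2$. Such a factor also appears in AmaniHamedani et al. (2026). We use one sample size at all levels and *analyze the martingale that the noisy algorithm itself defines*. Treating noise as part of the iteration is familiar from stochastic approximation. The closest examples we know are the recursive gradient methods of Zhang and Jaillet (2025) and Cetin et al. (2025).

## 2. Main Results

### 2.1. Additional notations

Let $Y=(Y_1,\dots,Y_T)$ be an $\mathbb R^D$-valued process. Write $Y_{[t]}=(Y_1,\dots,Y_t)$ and $\mathcal F_t=\sigma(Y_{[t]})$. Stopping at time $t$ costs $Z_t=g_t(Y_{[t]})$, which is non-negative and integrable. Let $\mathcal T$ be the set of stopping times with values in $\{1,\dots,T\}$, and let $\mathrm{OPT}=\inf_{\tau\in\mathcal T}E[Z_\tau]$. Minima and maxima over dates range over $\{1,\dots,T\}$, and $x^+=\max(x,0)$.

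A randomized stopping time may also use a random seed independent of $Y$, and belongs to $\mathcal T$ for each value of the seed. By conditioning on the seed, it obeys the optional stopping theorem and has expected cost at least OPT.

### 2.2. The pure-dual expansion

Following CG, set

$$Z^1_t=Z_t,\qquad m_k=\min_t Z^k_t,\qquad Z^{k+1}_t=Z^k_t-E[m_k\mid\mathcal F_t],$$

and let $H_k=E[m_k]$ and $E_k=H_1+\dots+H_k$.

**THEOREM 1.** *$\mathrm{OPT}=\sum_{k=1}^\infty H_k$. Moreover, for all $k\ge1$ and $a\ge0$,*

$$0\le \mathrm{OPT}-E_k\le \frac{a}{k+1}+E\big[(Z_T-a)^+\big].\tag{1}$$

### 2.3. Rate of convergence

**COROLLARY 1.** *Let $k\ge 1$.*

*(i) If $Z_T\le1$ almost surely, then $\mathrm{OPT}-E_k\le 1/(k+1)$.*

*(ii) In general, $\mathrm{OPT}-E_k\le\big(E[(Z_T)^2]/(k+1)\big)^{1/2}$.*

These statements contain CG's Theorems 1, 2 and 4. Part (ii) improves the exponent in the last of these from $1/3$ to $1/2$.

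### 2.4. Algorithmic results

**2.4.1. Computational and sampling model.** For the algorithmic results, assume $Z_t\in[0,1]$. After clipping, we may assume that every $g_t$ takes values in $[0,1]$.

We use CG's model. A call to the simulator $\mathcal B(t,\gamma)$ returns a fresh complete path from the conditional law of $Y$ given $Y_{[t]}=\gamma$. The call $\mathcal B(0,\emptyset)$ returns an unconditioned path. Each call takes time $C\ge1$, evaluating $g_t$ takes time $G\ge1$, arithmetic operations and comparisons take unit time, and memory access is free. A procedure has *complexity at most $W$* if it makes at most $W$ calls to $\mathcal B$ and takes time at most $(C+G+1)W$.

**2.4.2. Main algorithmic results.**

**THEOREM 2.** *For $\epsilon,\delta\in(0,1)$, put*

$$k=\lceil1/\epsilon\rceil,\qquad N=\lceil18k^6\log(2T)\rceil,\qquad L=\lceil\log_2(2/\delta)\rceil.$$

*(i) There is a randomized stopping time $\tau$ with $E[Z_\tau]\le\mathrm{OPT}+\epsilon$, each of whose decisions has complexity at most $5(NT)^k$.*

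*(ii) With complexity at most $5L(NT)^k$, one can compute $X$ such that $P(|X-\mathrm{OPT}|\le\epsilon)\ge1-\delta$.*

These bounds imply CG's Corollaries 2 and 3 for all $\epsilon,\delta,T$. Section 7 checks the constants. It also recovers their Theorem 6 on estimating a single $H_k$, an intermediate step that our proof does not need.

Theorems 1 and 2 together give CG's main result. The next statement is an addition, and is not used to prove them.

**THEOREM 3.** *Some randomized stopping time with $E[Z_\tau]\le \mathrm{OPT}+\epsilon$ can be run over the entire horizon with $(2/\epsilon)^{O(1/\epsilon)}\,T$ calls to $\mathcal B$, in time $(2/\epsilon)^{O(1/\epsilon)}\,T(C+TG)$. An estimate as in Theorem 2(ii) can be computed within $L$ times these bounds. The implied constants are absolute.*

### 2.5. Outline of rest of paper

Sections 3, 4 and 5 prove Theorems 1, 2 and 3 respectively. Section 6 concludes, and Section 7 is a technical appendix.

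## 3. Proof of Theorem 1 and Corollary 1

### 3.1. Simple intuition

After $k$ rounds, stop as soon as the residual cost is at most $x$. If this never happens, then each round removed more than $x$ from the final cost of the path. In either case the residual paid is at most $\max(x,Z_T-kx)$.

### 3.2. Proof of Theorem 1

*Proof of Theorem 1:* We have $Z^{j+1}_t=E[Z^j_t-m_j\mid\mathcal F_t]\ge0$. Hence $0\le Z^{j+1}_t\le Z^j_t$ and $m_1\ge m_2\ge\dots\ge0$. Summing the recursion gives

$$Z^{k+1}_t=Z_t-E[m_1+\dots+m_k\mid\mathcal F_t].$$

By optional stopping,

$$E[Z_\tau]=E_k+E[Z^{k+1}_\tau]\qquad\text{for all }\tau\in\mathcal T,\tag{2}$$

so $\mathrm{OPT}\ge E_k$.

Put $x=a/(k+1)$. Let $\tau$ be the first $t$ with $Z^{k+1}_t\le x$, or $T$ if there is none. If there is none, then $m_1\ge\dots\ge m_{k+1}>x$, and therefore

$$Z^{k+1}_T=Z_T-(m_1+\dots+m_k)\le Z_T-kx=x+(Z_T-a).$$

In both cases $Z^{k+1}_\tau\le x+(Z_T-a)^+$, so (2) gives (1). Letting $k\to\infty$ and then $a\to\infty$ gives the expansion, since $Z_T$ is integrable. *Q.E.D.*

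### 3.3. Proof of Corollary 1

*Proof of Corollary 1:* For (i), take $a=1$ in (1). For (ii), use $(z-a)^+\le z^2/(4a)$ and take the infimum over $a>0$. *Q.E.D.*

Since also $\mathrm{OPT}-E_k\le\mathrm{OPT}$, part (ii) gives $(\mathrm{OPT}-E_k)^3\le \mathrm{OPT}\cdot E[(Z_T)^2]/(k+1)$. This implies CG's Theorem 4.

A rescaling of CG's two-period example shows that (ii) is sharp up to a factor $e$ for each $k$. Let $Y=Z$ and $Z_1=1$, and let $Z_2$ equal $k+1$ with probability $1/(k+1)$ and $0$ otherwise. Then $Z$ is a martingale and $Z^{j+1}=\frac{k}{k+1}Z^j$. By (2), the error is $(\frac k{k+1})^k\ge1/e$, while the bound in (ii) equals $1$.

## 4. Simulation analysis and proof of Theorem 2

### 4.1. Formal definition of the algorithm

The martingale $Z-Z^{j+1}$ is built by adding, in each round, the smallest remaining gap along a path to its terminal value. We perform this update with sample averages, keeping the increment non-negative. Fix a sample size $N\ge2$, and let $\mathcal A_0$ always return $0$.

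> **Algorithm $\mathcal A_{j+1}(t,\gamma)$.** Make $N$ independent passes through the following steps, and return the average of the recorded numbers.
>
> 1. Draw a path $y$ from $\mathcal B(t,\gamma)$.
> 2. For $s=1,\dots,T$, let $r_s$ be the output of a fresh call to $\mathcal A_j(s,y_{[s]})$.
> 3. Record $r_T+\big(\min_s\,(g_s(y_{[s]})-r_s)\big)^+$.

A record lies between $r_T$ and $\max(r_T,g_T(y))$. By induction, all records and outputs lie in $[0,1]$.

### 4.2. Formal analysis

We use two standard forms of the inequality of Hoeffding (1963); see Boucheron et al. (2013), Sections 2.5–2.6. If each of $X_1,\dots,X_T$ is an average of $n$ independent $[0,1]$-valued variables, then for $u>0$,

$$P\big(|X_1-EX_1|>u\big)\le2e^{-2nu^2},\qquad E\Big[\max_t|X_t-EX_t|\Big]\le\sqrt{\frac{\log(2T)}{2n}}.\tag{3}$$

Run the algorithm along the true path $Y$, with fresh randomness for each call, and write

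$$R^j_t=\mathcal A_j(t,Y_{[t]}),\qquad M^j_t=E[R^j_t\mid Y],$$

$$e_j=\max_t|R^j_t-M^j_t|,\qquad \Delta_j=\big(\min_t\,(Z_t-R^j_t)\big)^+.$$

By (3), at every level $j$,

$$E[e_j\mid Y]\le\eta:=\sqrt{\log(2T)/(2N)}.$$

In the call $\mathcal A_{j+1}(t,Y_{[t]})$, the path drawn in step 1 has the conditional law of $Y$ given $\mathcal F_t$. Hence $M^{j+1}_t=E[R^j_T+\Delta_j\mid\mathcal F_t]$. **Each $M^j$ is therefore an exact martingale, whatever the value of $N$.** Since $E[R^j_T\mid\mathcal F_t]=E[M^j_T\mid\mathcal F_t]=M^j_t$, we obtain

$$M^0_t=0,\qquad M^{j+1}_t=M^j_t+E[\Delta_j\mid\mathcal F_t]\ \ge\ M^j_t.\tag{4}$$

We can now repeat the proof of Theorem 1.

**LEMMA 1.** *Let $k\ge1$, $x=1/(k+1)$ and $\mu=E[M^k_T]$. Let $\tau$ be the first $t$ with $Z_t-R^k_t\le x$, or $T$ if there is none. Then*

$$\mu-k\eta\ \le\ \mathrm{OPT}\ \le\ E[Z_\tau]\ \le\ \mu+x+2k\eta.$$

*Proof:* For each $t$ we have $\Delta_j\le(Z_t-M^j_t)^++e_j$. So (4) gives $M^{j+1}_t\le\max(M^j_t,Z_t)+\eta$, and by induction $M^k_t\le Z_t+k\eta$. Optional stopping gives the first inequality. The second holds because $\tau$ is a randomized stopping time.

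For the third, let $m=\min_t(Z_t-M^k_t)$, which is a function of $Y$. For $j<k$ we have $M^j\le M^k$, so $\Delta_j\ge m-e_j$. Summing (4) at $t=T$ gives $M^k_T\ge k(m-\eta)$.

If the threshold is met, then $Z_\tau-M^k_\tau\le x+e_k$. If it is never met, then $m>x-e_k$, and

$$Z_T-M^k_T\le1-k(x-e_k-\eta)=x+k(e_k+\eta).$$

In both cases $Z_\tau-M^k_\tau\le x+k(e_k+\eta)$. Take expectations and use $E[M^k_\tau]=\mu$. *Q.E.D.*

### 4.3. Proof of Theorem 2

*Proof of Theorem 2:* The choice of $N$ gives $\eta\le1/(6k^3)$. The two ends of the chain in Lemma 1 thus differ by

$$x+3k\eta\le\frac1{k+1}+\frac1{2k^2}\le\frac1k\le\epsilon.$$

So $\tau$ has the accuracy required in (i).

For (ii), let $X$ be the average of $L$ independent calls to $\mathcal A_k(0,\emptyset)$. This is an average of $NL$ independent records of mean $\mu$. By (3), $P(|X-\mu|>\eta)\le2(2T)^{-L}\le\delta$. Outside this event, Lemma 1 gives $|X-\mathrm{OPT}|\le x+2k\eta+\eta\le\epsilon$.

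Counting all levels of the recursion, a call to $\mathcal A_k$ makes $N\sum_{i=0}^{k-1}(NT)^i\le2N^kT^{k-1}$ passes. Apart from its recursive calls, a pass uses one simulation and time at most $C+TG+2T+2\le2T(C+G+1)$. So $\mathcal A_k$ has complexity at most $4(NT)^k$. Replacing $4$ by $5$ covers the threshold test in (i) and the averaging in (ii). *Q.E.D.*

## 5. Shortening the horizon and proof of Theorem 3

We show that $O(\epsilon^{-3})$ exercise dates, selected online, suffice. Restricting exercise to random dates is a known device (Dupuis and Wang (2002), Dekker et al. (2023)). Here the dates are selected by simulation, according to the risk that the current cost will never be available again.

### 5.1. The reduced problem

Fix an integer $n\ge1$. The *level* at date $t$ is $\ell_t=\max(1,\lceil nZ_t\rceil)\in\{1,\dots,n\}$. Costs at the same level differ by at most $1/n$. Call $t$ a *last visit* of a path if $\ell_s\ne\ell_t$ for all $s>t$.

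At date $t$, draw $n$ continuations from $\mathcal B(t,Y_{[t]})$, and *mark* $t$ if it is a last visit of at least one of them. Date $T$ is always marked and needs no simulation. Let $\sigma_i$ be the $i$th marked date, or $T$ if there are fewer than $i$ marks.

The reduced problem has horizon $h=n^3$. At step $i$, one observes $(\sigma_i,Y_{[\sigma_i]})$, padded to a fixed dimension, and may stop at cost $Z_{\sigma_i}$. Let $\mathrm{OPT}'$ be its value.

**LEMMA 2.** $\mathrm{OPT}\le\mathrm{OPT}'\le\mathrm{OPT}+3/n$.

*Proof:* A rule for the reduced problem is a randomized stopping time for the original one. This gives the first inequality.

Let $p_t=P(t\text{ is a last visit of }Y\mid\mathcal F_t)$. Given $Y$, the dates are marked independently, with probabilities $q_t=1-(1-p_t)^n$. The probability of exactly one success in $n$ trials, and the union bound, give

$$np_t(1-q_t)\le q_t\le np_t.\tag{5}$$

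A path has at most $n$ last visits, so the expected number of marks is at most $n\sum_tE[p_t]\le n^2$. By Markov's inequality, there are more than $h$ marks with probability at most $1/n$.

Fix $\tau\in\mathcal T$. Let $\rho$ be the first marked $t\ge\tau$ with $\ell_t=\ell_\tau$, or $\infty$ if there is none. The event $A_t=\{\tau\le t\le\rho,\ \ell_t=\ell_\tau\}$ is determined by $Y_{[t]}$ and the marks before $t$. Given this information, the events "$t$ is marked" and "$t$ is a last visit of $Y$" are independent, with probabilities $q_t$ and $p_t$. If $\rho=\infty$, then $A_t$ holds at some unmarked last visit $t$. By (5),

$$P(\rho=\infty)\le\sum_tE\big[1_{A_t}(1-q_t)p_t\big]\le\frac1n\sum_tE\big[1_{A_t}q_t\big]=\frac1n\sum_tP(\rho=t)\le\frac1n.$$

Stopping at $\min(\rho,\sigma_h)$ is allowed in the reduced problem. With probability at least $1-2/n$ this date is $\rho$, and the cost is then at most $Z_\tau+1/n$. Otherwise the cost is at most $1$. Hence $\mathrm{OPT}'\le E[Z_\tau]+3/n$. *Q.E.D.*

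### 5.2. Proof of Theorem 3

*Proof of Theorem 3:* Take $n=\lceil6/\epsilon\rceil$, and apply Theorem 2 to the reduced problem with accuracy $\epsilon/2$. By Lemma 2, the total error is at most $\epsilon$. Since $h=O(\epsilon^{-3})$, all $h$ decisions together have complexity $(2/\epsilon)^{O(1/\epsilon)}$ in terms of a simulator for the reduced problem. The value estimate needs at most $L$ times this bound.

It remains to supply that simulator. The marks up to date $t$ are conditionally independent of $Y$ given $\mathcal F_t$. To continue a reduced history ending in $(t,\gamma)$, it therefore suffices to draw a path from $\mathcal B(t,\gamma)$ and mark its dates after $t$. This takes at most $nT$ calls to $\mathcal B$ and time $O(nT(C+T(G+n)))$. Marking the true path obeys the same bounds. *Q.E.D.*

Because $h$ does not depend on $T$, even the random tree of Broadie and Glasserman (1997) now suffices to estimate OPT to fixed accuracy. With $b$ successors per node, each step of backward induction adds at most $1/(2\sqrt b)$ to the mean absolute error, so the total is at most $h/(2\sqrt b)$. This gives polynomial time without any dual martingale, though with worse dependence on $\epsilon$.

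## 6. Conclusion

The expansion, its rates and the approximation scheme all follow from one dichotomy: either a path meets the threshold, or every round has reduced its final cost. Sampling changes the martingale to which this dichotomy applies, but adds only $O(k\eta)$ to the error. We do not know whether the simulator model allows a running time polynomial in both $T$ and $1/\epsilon$.

## 7. Technical Appendix

This section only matches our statements to those of CG. Write $\Lambda=1+\log(1/\epsilon)+\log(1/\delta)+\log T$. Their bounds use the function

$$f_{k+1}(\epsilon,\delta)=100^{k^2}\big(\epsilon^{-2}(T+2)\Lambda\big)^k.$$

### 7.1. Comparison of constants

In Theorem 2 we have $2\le k\le2/\epsilon$, $N\le18k^6(1+\log T)$ and $L\le2\Lambda$. For $k\ge2$ we also have $10(18k^6)^k\le(60k^6)^k\le100^{k^2}$. Since $k+1\le3/\epsilon$, it follows that

$$5L(NT)^k\le100^{k^2}T^k\Lambda^{k+1}\le\exp(100\epsilon^{-2})(T\Lambda)^{3/\epsilon},$$

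$$5(NT)^k\le100^{k^2}\big(T(1+\log T)\big)^k\le f_{\lceil4/\epsilon\rceil}\Big(\frac\epsilon4,\frac\epsilon{4T}\Big).$$

The right-hand sides are the bounds in CG's Corollaries 2 and 3.

### 7.2. Estimating a single term

**LEMMA 3 (CG's Theorem 6).** *For $k\ge1$ and $\epsilon,\delta\in(0,1)$, one can estimate $H_k$ to within $\epsilon$, with probability at least $1-\delta$, with complexity at most $f_{k+1}(\epsilon,\delta)$.*

*Proof:* In the notation of Section 4, let $d_j=\max_t\|Z_t-M^j_t-Z^{j+1}_t\|_\infty$, so that $d_0=0$. Since $m_{j+1}\ge0$, we have $|\Delta_j-m_{j+1}|\le d_j+e_j$. Then (4) gives $d_{j+1}\le2d_j+\eta$. Hence $d_j\le(2^j-1)\eta$, and

$$|E[\Delta_{k-1}]-H_k|\le2^{k-1}\eta.$$

Choose $N=\lceil4^k\log(2T)/(2\epsilon^2)\rceil\le4^k\epsilon^{-2}\Lambda$, so that this bias is at most $\epsilon/2$. Average $\lceil2\epsilon^{-2}\log(2/\delta)\rceil\le3\epsilon^{-2}\Lambda$ independent copies of $\Delta_{k-1}\in[0,1]$. By (3), the sampling error exceeds $\epsilon/2$ with probability at most $\delta$.

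Each copy is computed in one pass of $\mathcal A_k(0,\emptyset)$. By the count in Section 4.3, such a pass has complexity at most $4T(NT)^{k-1}$, including its recursive calls. The total is at most $12\cdot4^{k(k-1)}(\epsilon^{-2}T\Lambda)^k\le f_{k+1}(\epsilon,\delta)$. *Q.E.D.*
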